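# A Classification of Gap-Free $\mathcal H$-Consistency Bounds for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The known $\mathcal H$-consistency bounds for convex losses on neural networks contain a minimizability gap, so they can be vacuous even at an exact minimizer. We determine when widening a ReLU network removes the gap. For every consistent convex margin loss, every depth and every Borel reference classifier, we decide whether some finite width gives a distribution-independent bound on the excess error over that reference.

There are three cases. A loss that is not of hinge type, such as the logistic loss, admits no such bound relative to any non-constant classifier. A hinge-type loss with two or more hidden layers admits one exactly for polyhedral classifiers. With one hidden layer, it admits one exactly when the decision boundary consists of parallel hyperplanes, or of an odd number of hyperplanes through a common flat of codimension two. Whenever a bound exists, a linear one does.

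The main step shows that random classification noise defeats every convex loss on one-hidden-layer networks of any width and any activation, already in the plane. We also treat norm-bounded networks of unlimited width and the adversarial loss.

## 1. Introduction

A classifier is judged by its zero-one error, but it is trained by minimizing a convex surrogate over a hypothesis set $\mathcal H$. Suppose that $\mathcal H$ consists of neural networks and that the minimization succeeds. Is the result as accurate as the best network in $\mathcal H$, or at least as accurate as the best network of a much smaller size?

Bayes-consistency (Zhang, 2004; Bartlett et al., 2006) does not answer this for a restricted $\mathcal H$. Awasthi et al. (2022) therefore asked for *$\mathcal H$-consistency bounds*, which control the target estimation error by the surrogate estimation error. The bounds they prove for linear functions and one-hidden-layer networks contain a further term, the *minimizability gap*. This term depends on the distribution and does not decrease with training.

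For linear functions the gap cannot be removed (Long and Servedio, 2010; Ben-David et al., 2012). For networks there were reasons to expect better. The linear failure has been attributed to the model class (Mansour et al., 2022). Enlarging the class can restore consistency (Zhang and Agarwal, 2020). For a fixed distribution, loss minimization behaves well at most network sizes (Błasiok et al., 2023).

We give a complete classification of the cases in which additional width yields a bound with no gap (Section 4). The positive cases follow from a standard rounding argument. The contribution is the proof that there are no others, which has three main parts.

- **One hidden layer fails at every width** (Section 5.2). Let the labels be $\operatorname{sign}(x_1x_2)$, flipped with an arbitrarily small fixed probability. Four ReLU units compute the Bayes classifier. Yet for every convex loss and every width there is a marginal under which all near-minimizers have error at least about $1/2$.
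- **The exceptions can be listed** (Section 5.2). A Sylvester–Gallai argument shows that this obstruction occurs inside every polyhedral classifier outside two explicit families.
- **Depth helps only hinge-type losses** (Section 5.3). Every other loss is beaten by a large-margin halfspace under Massart noise, by an amount independent of the depth and the width. This includes every differentiable convex loss.

In Section 6 we obtain the corresponding dichotomy for the adversarial loss. Related work is discussed in Appendix A, and the proofs are in Appendices B–G.

## 2. Preliminaries

The input space is $\mathbb R^d$ with $d\ge2$, and the labels are $\pm1$. Let $\mathcal P$ be the set of compactly supported distributions whose marginal on $\mathbb R^d$ has a density. We write $\eta(x)=\mathcal D(y=1\mid x)$. Massart's condition with parameter $\beta$ means that $|\eta(x)-1/2|\ge\beta$ almost surely. The zero-one error is $\mathcal R(h)=\mathcal D(\operatorname{sign}h(x)\ne y)$, with $\operatorname{sign}0=1$.

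A *surrogate* is a convex function $\Phi:\mathbb R\to\mathbb R_+$ that is differentiable at $0$, with $\kappa:=-\Phi'(0)>0$. These are exactly the Bayes-consistent convex margin losses (Bartlett et al., 2006). We set
$$\mathcal R_\Phi(h)=\mathbb E\,\Phi(yh(x)),\qquad \mathcal E_{\Phi,\mathcal H}(h)=\mathcal R_\Phi(h)-\inf_{g\in\mathcal H}\mathcal R_\Phi(g),\qquad \mathcal C_\eta(u)=\eta\Phi(u)+(1-\eta)\Phi(-u).$$

Let $\mathcal H_{L,N}$ be the set of fully connected ReLU networks with $L$ hidden layers of width $N$, an affine output, and arbitrary real parameters. Let
$$\mathcal G_N=\Big\{x\mapsto\sum_{j=1}^N g_j(w_j\cdot x):\ w_j\in\mathbb R^d,\ g_j\text{ Borel and locally bounded}\Big\}.$$
Thus $\mathcal G_N\supset\mathcal H_{1,N}$ allows a different activation at each unit. Both sets are invariant under invertible affine changes of coordinates.

We write $\operatorname{clip}(t)=(t+1)_+-(t-1)_+-1$. A *bounded limit* is an almost-everywhere limit of a uniformly bounded sequence.

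## 3. Gap-free $\mathcal H$-consistency definitions

**Definition 1 (Gap-free bound).** Let $f:\mathbb R^d\to\{\pm1\}$ be Borel. A non-decreasing $\Gamma:\mathbb R_+\to\mathbb R_+$ is a *gap-free bound for $(\Phi,\mathcal H)$ relative to $f$* if, for all $\mathcal D\in\mathcal P$ and $h\in\mathcal H$,
$$\inf_{\theta\in\mathbb R}\mathcal R(h-\theta)-\mathcal R(f)\le\Gamma\big(\mathcal E_{\Phi,\mathcal H}(h)\big).\tag{1}$$

The bound gives consistency when $\Gamma(t)\to0$ as $t\downarrow0$. Definition 2 of Awasthi et al. (2022) requires (1) with $\theta=0$, for every classifier $f$ realized in $\mathcal H$. We let the learner tune the threshold and use a network far larger than the reference. Our negative results therefore also apply to their definition.

**Definition 2 (Hinge type).** A surrogate is of *hinge type* if, for some $a>0$, it is affine on $[-a,a]$ and attains its minimum at $a$.

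Such a loss has a kink at $a$, so no differentiable surrogate is of hinge type. This excludes the logistic, exponential and quadratic losses.

**Definition 3 (Polyhedral and pencil classifiers).** We identify classifiers that agree almost everywhere. A classifier is *polyhedral* if it is a Boolean function of the signs of finitely many affine functions. It is a *pencil classifier* if it equals $\pm\operatorname{sign}(\ell_1\cdots\ell_k)$, where $k\ge0$, the sets $\{\ell_j=0\}$ are distinct affine hyperplanes, and one of the following holds:

- the hyperplanes are parallel;
- $k$ is odd and the hyperplanes contain a common flat of codimension two.

Halfspaces and slabs are pencil classifiers. An intersection of two non-parallel halfspaces is not one, and neither is a bounded polytope with non-empty interior.

## 4. General theorems

| Surrogate | One hidden layer | Two or more hidden layers |
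|---|---|---|
| Hinge type | pencil classifiers | polyhedral classifiers |
| Any other | constant classifiers | constant classifiers |

*Table 1. The references for which some finite width gives a gap-free bound tending to zero.*

**Theorem 1 (Classification).** Let $\Phi$ be a surrogate, let $L\ge1$, and let $f$ be a Borel classifier.

1. If $f$ belongs to the entry of Table 1 for $(\Phi,L)$, then for all large $N$ the pair $(\Phi,\mathcal H_{L,N})$ has a linear gap-free bound relative to $f$.
2. Otherwise, for every $N\ge3$, every gap-free bound for $(\Phi,\mathcal H_{L,N})$ relative to $f$ satisfies $\Gamma(t)\ge c$ for all $t>0$. The constant $c>0$ depends only on $\Phi$. For hinge-type losses one can take $c=1/4$.

In particular, there is no intermediate case in which a residual term stays positive but tends to zero with the width. The proof is in Appendix F. Its first part rests on the next theorem, which is the random-threshold argument of Kalai et al. (2008).

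**Theorem 2 (Linear bound).** Let $\Phi$ be of hinge type with parameter $a$. If $af$ is a bounded limit of members of $\mathcal H$, then (1) holds with $\Gamma(t)=t/(2\kappa a)$.

The proof is in Appendix B. It shows that a uniformly random $\theta\in[-a,a]$ achieves the bound in expectation.

## 5. Guarantees for the zero-one loss

### 5.1 Networks with two or more hidden layers

Suppose that $f$ is determined by $k$ hyperplanes $\{\ell_j=0\}$. The indicator of the cell with sign vector $s$ is the bounded limit, as $t\to\infty$, of
$$\Big(\sum_{j=1}^k s_j\operatorname{clip}(t\ell_j(x))-(k-1)\Big)_+.\tag{2}$$
Further layers can pass these non-negative values on unchanged. So Theorem 2 applies whenever $L\ge2$ and $N\ge2^k$.

The sign of a ReLU network is polyhedral, with $k$ bounded in terms of the architecture. A single width therefore competes with a whole reference architecture of any depth. The next lemma, proved in Appendix B, excludes all other references.

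**Lemma 1.** Fix $L$, $N$ and $\lambda>0$. Suppose that for every compactly supported probability measure $\mu$ with a density, some $h\in\mathcal H_{L,N}$ has $\mu(\operatorname{sign}h\ne f)\le1/2-\lambda$. Then $f$ is polyhedral.

### 5.2 One-hidden-layer neural networks

Let $\chi(x)=\operatorname{sign}(x_1x_2)$. This is the sign of $|x_1+x_2|-|x_1-x_2|\in\mathcal H_{1,4}$.

**Lemma 2 (Orthogonality to ridge sums).** For all $N\ge1$ and $\delta\in(0,1)$ there is a probability measure $\mu$ on $[-1,1]^d$, with a bounded density invariant under coordinate sign changes, that has the following property. For every $h\in\mathcal G_N$ there is a Borel function $\omega$ with
$$-\delta\le\omega\le1,\qquad \mathbb E_\mu\,\omega\ge1-\delta,\qquad \mathbb E_\mu[\omega\chi h]=0.$$

The lemma gives $\mathbb E_\mu|h-\chi|\ge\mathbb E_\mu[\omega(1-\chi h)]\ge1-\delta$ for all $h\in\mathcal G_N$. On the other hand, $\chi$ is a bounded limit of networks with two hidden layers and six units in total. This is an unbounded depth separation at constant dimension, size and accuracy.

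**Theorem 3 (Negative results for one hidden layer).** Fix a surrogate $\Phi$, a noise rate $\nu\in(0,1/2)$ and $\epsilon>0$. There is $\zeta>0$ such that the following hold for every $N$. In both parts the label is $\chi(x)$, flipped independently with probability $\nu$, so the Bayes error is $\nu$.

1. For some $\mathcal D\in\mathcal P$ whose marginal is supported in $[-1,1]^d$ and invariant under sign changes, $\mathcal R_\Phi(h)\ge\Phi(0)-\epsilon$ for all $h\in\mathcal G_N$.
2. Let $\mathcal H\subset\mathcal G_N$ have every multiple of $\operatorname{sign}(x_1)$ as a bounded limit. For some $\mathcal D\in\mathcal P$, every $h\in\mathcal H$ with $\mathcal E_{\Phi,\mathcal H}(h)\le\zeta$ satisfies
$$\mathcal R(h)\ge\tfrac12-\epsilon\qquad\text{and}\qquad\inf_\theta\mathcal R(h-\theta)\ge\tfrac14+\tfrac\nu2-\epsilon.$$

Part 1 applies to the network class of Awasthi et al. (2022), whatever its width and norm bounds. Part 2 applies to ReLU, sigmoid and softplus networks of width at least two. It covers exact minimizers, so it rules out asymptotic consistency as well. Lemma 2 and Theorem 3 are proved in Appendix C.

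The next lemma, proved in Appendix D, shows that every polyhedral classifier other than a pencil classifier correlates with a copy of $\chi$.

**Lemma 3 (Structure of polyhedral classifiers).** Every pencil classifier has the form $c_0+\sum_jc_j\operatorname{sign}\ell_j$. If $f$ is polyhedral and not a pencil classifier, then there are affine coordinates and $F:\{\pm1\}^2\to\{\pm1\}$ with $\sum_s s_1s_2F(s)\ge2$ such that
$$f(x)=F(\operatorname{sign}x_1,\operatorname{sign}x_2)\quad\text{for almost all }x\in[-1,1]^d\text{ with }|x_1|<|x_2|.$$

### 5.3 Other losses under Massart's noise condition

A loss that is not of hinge type rewards a network for distinguishing two noise levels that have the same Bayes label. The network can be made to spend all its capacity on that distinction.

**Theorem 4 (Negative results at every depth).** Suppose that $\Phi$ is not of hinge type. There are $\beta,\zeta,c>0$, depending only on $\Phi$, such that for all $L\ge1$, $N\ge3$ and $r\in(0,1/2)$, some $\mathcal D\in\mathcal P$ has the following properties.

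- It satisfies Massart's condition with $\beta$, and its Bayes classifier is $f(x)=\operatorname{sign}(x_2)$.
- Almost surely, $\big||x_2|-1\big|\le r$ and $\|x\|_\infty\le2$.
- Every $h\in\mathcal H_{L,N}$ with $\mathcal E_{\Phi,\mathcal H_{L,N}}(h)\le\zeta$ has $\inf_\theta\mathcal R(h-\theta)\ge\mathcal R(f)+c$.

With one hidden layer, a similar failure occurs when the norm is bounded and the width is not. Let $\mathcal H^\Lambda$ consist of all finite sums $\sum_ju_j(w_j\cdot x+w_{j0})_+$ with $\|u\|_1\le\Lambda$, $\|w_j\|_1\le1$ and $|w_{j0}|\le1$.

**Theorem 5 (Negative results at every norm bound).** Suppose that $\Phi$ is not of hinge type. There are $\beta,\zeta,c,\Lambda_0>0$ such that for every $\Lambda\ge\Lambda_0$ there are a dimension $d$ and a distribution with inputs in $\{\pm1\}^d$ for which the following holds. Although $\eta(x)\ge1/2+\beta$ everywhere, every $h\in\mathcal H^\Lambda$ with $\mathcal E_{\Phi,\mathcal H^\Lambda}(h)\le\zeta$ is negative with probability at least $c$.

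Both theorems are proved in Appendix E.

## 6. Guarantees for the adversarial loss

Fix $p\in[1,\infty]$ and $\gamma>0$. Define the adversarial error and the supremum-based surrogate risk by
$$\mathcal R_\gamma(h)=\mathbb E\sup_{\|x'-x\|_p\le\gamma}\mathbf 1_{yh(x')\le0},\qquad\widetilde{\mathcal R}_\Phi(h)=\mathbb E\sup_{\|x'-x\|_p\le\gamma}\Phi(yh(x')).$$

**Theorem 6 (Adversarial dichotomy).** Let $n\ge4$ and $L\ge1$. The following are equivalent.

1. There are $N\ge3$ and a non-decreasing $\Gamma$ with $\Gamma(0+)=0$ such that, for all compactly supported distributions and all $h\in\mathcal H_{L,N}$,
$$\inf_\theta\mathcal R_\gamma(h-\theta)-\inf_{\mathcal H_{1,n}}\mathcal R_\gamma\le\Gamma\Big(\widetilde{\mathcal R}_\Phi(h)-\inf_{\mathcal H_{L,N}}\widetilde{\mathcal R}_\Phi\Big).$$
2. $\Phi$ is of hinge type and $L\ge2$.

In that case one can take $N=n$ and $\Gamma(t)=t/(2\kappa a)$.

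The proof is in Appendix G. The positive case is compatible with the negative adversarial theorem of Awasthi et al. (2022), which fixes $\theta=0$. If inputs are restricted to the unit ball, our counterexamples apply when $\gamma$ is small enough in terms of the loss and the architecture.

## 7. Conclusion

We classified the convex losses, depths and reference classifiers for which widening a ReLU network removes the minimizability gap. To compete with four ReLU units on all distributions, it is necessary and sufficient to use a hinge-type loss and at least two hidden layers.

These are worst-case statements. The hard distribution depends on the architecture, and the one in Theorem 3 has no margin. For a general reference, Theorem 1 excludes uniform bounds; failure of exact minimizers is proved for the references in Theorems 3–5. Deep networks with bounded norm and unlimited width are not covered.

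## References

- P. Awasthi, A. Mao, M. Mohri, Y. Zhong (2022). $\mathcal H$-consistency estimation error of surrogate loss minimizers. arXiv:2205.08017.
- P. Bartlett, M. Jordan, J. McAuliffe (2006). Convexity, classification, and risk bounds. *JASA*.
- S. Ben-David, D. Loker, N. Srebro, K. Sridharan (2012). Minimizing the misclassification error rate using a surrogate convex loss. *ICML*.
- J. Błasiok, P. Gopalan, L. Hu, A. Kalai, P. Nakkiran (2023). Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424.
- C. Bortolotto, F. Ganacim, R. Oliveira (2026). Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.
- P. Diaconis, M. Shahshahani (1984). On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.*
- R. Eldan, O. Shamir (2016). The power of depth for feedforward neural networks. *COLT*.
- N. Frank (2025). Adversarial surrogate risk bounds for binary classification. arXiv:2506.09348.
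- N. Frank, J. Niles-Weed (2023). The adversarial consistency of surrogate risks for binary classification. arXiv:2305.09956.
- Y. Freund, R. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*.
- A. Kalai, A. Klivans, Y. Mansour, R. Servedio (2008). Agnostically learning halfspaces. *SIAM J. Comput.*
- J. Lenchner (2004). On the dual and sharpened dual of Sylvester's theorem in the plane. IBM research report.
- P. Long, R. Servedio (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*.
- P. Long, R. Servedio (2013). Consistency versus realizable $H$-consistency for multiclass classification. *ICML*.
- Y. Mansour, R. Nock, R. Williamson (2022). arXiv:2205.09628.
- A. Mao, M. Mohri, Y. Zhong (2024). A universal growth rate for learning with smooth surrogate losses. arXiv:2405.05968.
- M. Mohri, Y. Zhong (2026). Linear-core surrogates. arXiv:2604.27742.
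- S. Moran, A. Yehudayoff (2016). Sample compression schemes for VC classes. *JACM*.
- X. Nguyen, M. Wainwright, M. Jordan (2009). On surrogate loss functions and $f$-divergences. *Ann. Statist.*
- I. Safran (2026). Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
- I. Safran, D. Reichman, P. Valiant (2024). Depth separations in neural networks: separating the dimension from the accuracy. arXiv:2402.07248.
- T. Serra, C. Tjandraatmadja, S. Ramalingam (2018). Bounding and counting linear regions of deep neural networks. *ICML*.
- M. Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
- A. Yu. Zaitsev (1994). Non-stability of the inversion of the Radon transform. *Zap. Nauchn. Sem. POMI* 216.
- M. Zhang, S. Agarwal (2020). Bayes consistency vs. $\mathcal H$-consistency. *NeurIPS*.
- T. Zhang (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*

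## Appendix A. Related work

Long and Servedio (2013) introduced realizable $\mathcal H$-consistency. Zhang and Agarwal (2020) showed that it can be restored by minimizing over a larger class. Awasthi et al. (2022) introduced quantitative bounds with minimizability gaps. Mao et al. (2024) determined their growth rate for smooth losses and showed that the gaps are needed for arbitrary hypothesis sets. Mohri and Zhong (2026) gave smooth losses with linear rates. Frank and Niles-Weed (2023) and Frank (2025) treat the adversarial loss over all measurable functions. These works do not determine when a network architecture admits a bound with no gap.

Theorem 3 extends the failure found by Long and Servedio (2010) for linear models to models that learn their features. Błasiok et al. (2023) show that, for each distribution, proper-loss minimizers are multicalibrated at all but a few network sizes. Theorem 4 takes the quantifiers in the other order: each architecture has a bad distribution. The special role of the hinge loss has a precedent in the work of Nguyen et al. (2009) on quantizer design.

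Exponential separations between one and two hidden layers appear in Eldan and Shamir (2016), Safran et al. (2024), Safran (2026) and Bortolotto et al. (2026). There the dimension grows, whereas in Lemma 2 the dimension and the target are fixed. The closest result to Lemma 2 is due to Zaitsev (1994). He constructs planar distributions whose one-dimensional projections are all close in total variation, although their distribution functions differ by $1/2$. That controls bounded ridge functions. To control sums with unbounded cancellation, we make $N$ projections of a signed measure vanish exactly.

Several tools are borrowed. Annihilating ridge sums by directional derivatives is classical (Diaconis and Shahshahani, 1984). Lemma 1 combines boosting (Freund and Schapire, 1997) with the dual sparsification of Moran and Yehudayoff (2016). The zigzag networks come from Telgarsky (2016) and Serra et al. (2018). The affine Sylvester–Gallai theorem is known (Lenchner, 2004), and we include a proof.

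## Appendix B. Proof of Theorem 2 and Lemma 1

**Proof of Theorem 2.** Let $q(u)=(1-\operatorname{clip}(u/a))/2$. The hinge-type property gives
$$\Phi(u)\ge\Phi(a)+2\kappa a\,q(u),\quad\text{with equality on }[-a,a].\tag{3}$$
If $\theta$ is uniform on $[-a,a]$, then $h-\theta$ errs at $(x,y)$ with probability $q(yh(x))$. Hence
$$\mathcal R_\Phi(h)\ge\Phi(a)+2\kappa a\,\mathbb E_\theta\mathcal R(h-\theta).$$
By bounded convergence, $\inf_{\mathcal H}\mathcal R_\Phi\le\mathcal R_\Phi(af)=\Phi(a)+2\kappa a\,\mathcal R(f)$. Subtracting proves the theorem. ∎

**Proof of Lemma 1.** Let $\mathcal S=\{\operatorname{sign}h:h\in\mathcal H_{L,N}\}$. Each member of $\mathcal S$ is a Boolean function of the signs of $K=K(L,N)$ affine functions: the pre-activations and the output under each activation pattern.

Fix a ball $B$ with its uniform measure. Choose $g_1,\dots,g_T\in\mathcal S$ in turn, so that $g_t$ has error at most $1/2-\lambda$ under the density on $B$ proportional to $\exp(-\lambda f\sum_{i<t}g_i)$. By Hoeffding's lemma, each step multiplies the normalizing constant by at most $e^{-2\lambda^2+\lambda^2/2}$. Markov's inequality then shows that $\bar g=\frac1T\sum_tg_t$ satisfies $f\bar g>\lambda$ outside a fraction $e^{-\lambda^2T/2}$ of $B$.

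As $x$ varies, any $k$ members of $\mathcal S$ take $O((kK)^d)$ joint sign patterns. So the sets $\{g\in\mathcal S:g(x)=1\}$, indexed by $x$, form a family of finite VC dimension. By the Vapnik–Chervonenkis uniform convergence theorem, some average of $m$ of the $g_t$ is within $\lambda/2$ of $\bar g$ at every $x$. Here $m$ does not depend on $B$ or $T$. The sign of this average is a Boolean function of $mK$ affine signs, and it equals $f$ wherever $f\bar g>\lambda$.

For each $j$ we thus obtain such a classifier that agrees with $f$ on the ball of radius $j$, up to Lebesgue measure $1/j$. Replace any zero affine function by $1$, and normalize all coefficient vectors to unit length. Along a subsequence, the Boolean function is fixed and the coefficient vectors converge. The signs then converge almost everywhere, so $f$ is polyhedral. ∎

## Appendix C. Proof of Lemma 2 and Theorem 3

**Proof of Lemma 2.** The function $\omega$ will depend only on the directions $w_j$. It therefore suffices to treat $d=2$, and then take the product with the uniform measure in the other coordinates. We may assume $w_j\ne0$. Let $Q=[-1,1]^2$, and let $\sigma>0$ be small.

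*Step 1: vanishing moments.* Take an odd $q\in C_c^\infty(-1,1)$ with $tq(t)\ge0$ and $\int|q|=1$. Put $q_s(t)=q(t/s)/s$. For each odd $j<N$, choose an odd $e_j\in C_c^\infty(-1,1)$ with $\int t^ie_j=\mathbf 1_{i=j}$ for all odd $i<N$. The function
$$q_s-\sum_j\Big(\int t^jq_s\Big)e_j$$
has vanishing moments of all orders below $N$, and it is within $O(s)$ of $q_s$ in $L^1$. Taking $s$ small and normalizing gives an odd $u$ with
$$\int|u|=1,\qquad\int\operatorname{sign}(t)u(t)\,dt\ge1-\sigma,\qquad u=U^{(N)}\text{ for some }U\in C_c^\infty(-1,1).$$

Let $r_0(x)=u(x_1)u(x_2)$. Then $\int|r_0|=1$ and $\int\chi r_0\ge1-2\sigma$, so the negative part satisfies $\int(\chi r_0)_-\le\sigma$. On $Q$ define
$$P=|r_0|+\frac{(\chi r_0)_-+\sigma}{\delta},\qquad Z=\int_QP\le1+\frac{5\sigma}\delta.$$
The function $P$ is positive, bounded and invariant under sign changes. Any $r$ with $|r-r_0|\le\sigma$ on $Q$ satisfies
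$$-\delta P\le\chi r\le P,\qquad\int_Q\chi r\ge1-6\sigma.\tag{4}$$

*Step 2: directions near the axes.* For $\vartheta,\vartheta'\in\mathbb R^N$ let
$$r=\prod_{j=1}^N(\partial_2-\vartheta_j\partial_1)(\partial_1-\vartheta'_j\partial_2)\,\big[U(x_1)U(x_2)\big].$$
At $\vartheta=\vartheta'=0$ this equals $r_0$. So there is $\tau\in(0,1)$ such that $|r-r_0|\le\sigma$ whenever all $|\vartheta_j|,|\vartheta'_j|\le\tau$.

Call $w$ *nearly axial* if $\min(|w_1|,|w_2|)\le\tau\max(|w_1|,|w_2|)$. Suppose that all directions of $h$ are nearly axial. If $|w_{j2}|\le\tau|w_{j1}|$, set $(\vartheta_j,\vartheta'_j)=(w_{j2}/w_{j1},0)$. Otherwise set $(\vartheta_j,\vartheta'_j)=(0,w_{j1}/w_{j2})$.

For each $j$, the function $r$ is now the derivative of a compactly supported smooth function in a direction orthogonal to $w_j$. It therefore integrates to zero along every line on which $w_j\cdot x$ is constant. By Fubini's theorem, $\int rh=0$.

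*Step 3: random rescaling.* Draw $z$ with density $P/Z$ and, independently, $k$ uniformly from $\{0,\dots,K-1\}$. Let $\mu$ be the law of $x=(\tau^{2k}z_1,z_2)$, so that $\chi(x)=\chi(z)$.

As a function of $z$, the ridge sum $h$ has directions $(\tau^{2k}w_{j1},w_{j2})$. Such a direction fails to be nearly axial only if $\tau<\tau^{2k}|w_{j1}/w_{j2}|<1/\tau$. This happens for at most one $k$ for each $j$. So Step 2 supplies a function $r_k$ for at least $K-N$ values of $k$.

For those values put $\omega_k=\chi r_k/P$, and for the others put $\omega_k=0$. By (4),
$$-\delta\le\omega_k\le1,\qquad\mathbb E[\omega_k(z)\chi(x)h(x)]=0,\qquad\mathbb E\,\omega_k(z)\ge\Big(1-\frac NK\Big)\frac{1-6\sigma}{1+5\sigma/\delta}.$$
The last quantity is at least $1-\delta$ for small $\sigma$ and large $K$, both chosen independently of $h$. Take $\omega(x)=\mathbb E[\omega_k(z)\mid x]$. ∎

**Proof of Theorem 3.** Let $\varphi=\mathcal C_{1-\nu}$ and $\kappa_0=-\varphi'(0)=(1-2\nu)\kappa$. Then $\mathcal R_\Phi(h)=\mathbb E\,\varphi(\chi h)$. Since $\Phi(u)\ge\max(0,-\kappa u)$, we have $\varphi(m)\ge\nu\kappa|m|$. So the concave function
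$$\psi(t)=\inf_m\,[\varphi(m)+tm]$$
is finite at $-\nu\kappa$.

*Two subgradients.* Fix $s\in[0,\kappa_0)$. If $s=0$, put $m_0=0$ and $\alpha_-=\alpha_+=\kappa_0$.

If $s>0$, let $m_0$ minimize the coercive function $\Phi(m)+\Phi(-m)-sm$. Its derivative at $0$ is $-s$, so $m_0>0$. By optimality there are $-A\in\partial\Phi(-m_0)$ and $-B\in\partial\Phi(m_0)$ with $A-B=s$. Convexity gives $A\ge\kappa\ge B$. Put
$$\alpha_-=(1-\nu)A-\nu B,\qquad\alpha_+=(1-\nu)B-\nu A.$$

In both cases,
$$-\alpha_\pm\in\partial\varphi(\pm m_0),\qquad\alpha_-\ge\kappa_0+\nu s,\qquad\alpha_+=\alpha_--s>0.$$
Thus $\psi(\alpha_\pm)$ is attained at $\pm m_0$. On $[-\nu\kappa,\alpha_\pm]$ the function $\psi$ lies above its chord. Hence there is a constant $C$, independent of $N$ and $\delta$, such that for $\delta\le\nu\kappa/\alpha_-$,
$$\psi(\alpha_\pm\omega)\ge\psi(\alpha_\pm)-C(1-\omega)\qquad\text{for all }\omega\in[-\delta,1].\tag{5}$$

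*The distribution.* Let $\alpha(x)$ equal $\alpha_-$ when $x_2<0$ and $\alpha_+$ otherwise. Take $\mu$ from Lemma 2. Let the marginal of $\mathcal D$ have density proportional to $1/\alpha(x)$ with respect to $\mu$. This density is at most $2$. Each of the two quadrants in $\{x_2<0\}$ has mass $\pi/2$, where $\pi=\alpha_+/(\alpha_-+\alpha_+)$ tends to $1/2$ as $s\to0$.

Let $h_0=m_0\operatorname{sign}(x_1)$, so that $\chi h_0=m_0\operatorname{sign}(x_2)$ almost everywhere. The symmetry of $\mu$ gives $\mathbb E_{\mathcal D}[\alpha\chi h_0]=0$. Therefore $\mathcal R_\Phi(h_0)=\mathbb E_{\mathcal D}\,\psi(\alpha)$.

Now let $h\in\mathcal G_N$ and write $m=\chi h$. Lemma 2 gives $\mathbb E_{\mathcal D}[\alpha\omega m]=0$ and $\mathbb E_{\mathcal D}[1-\omega]\le2\delta$. By (5),
$$\mathcal R_\Phi(h)=\mathbb E_{\mathcal D}\big[\varphi(m)+\alpha\omega m\big]\ge\mathcal R_\Phi(h_0)-2C\delta.\tag{6}$$
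Taking $s=0$ and $\delta$ small proves part 1.

*Part 2.* Take $s>0$. Since $\varphi'(0)+\alpha_->0$, the number $c_0=\varphi(0)-\psi(\alpha_-)$ is positive. On the event
$$E=\{x_2<0,\ m\ge0,\ \alpha_-\omega\ge\kappa_0\},$$
the integrand in (6) is at least $\varphi(0)$. So (6) improves to
$$\mathcal R_\Phi(h)\ge\mathcal R_\Phi(h_0)-2C\delta+c_0\mathcal D(E).$$
Bounded convergence gives $\inf_{\mathcal H}\mathcal R_\Phi\le\mathcal R_\Phi(h_0)$. If $\mathcal E_{\Phi,\mathcal H}(h)\le\zeta$, then Markov's inequality applied to $1-\omega$ yields
$$\mathcal D(x_2<0,\ m\ge0)\le\frac{\zeta+2C\delta}{c_0}+\frac{2\delta}{1-\kappa_0/\alpha_-}=:\epsilon'.$$

Outside mass $\epsilon'$, the function $h$ thus has strictly the wrong sign on both lower quadrants. Every threshold $\theta\ge0$ still misclassifies the lower quadrant where $\chi=1$. Every $\theta\le0$ still misclassifies the other one. Hence
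$$\mathcal R(h)\ge\nu+(1-2\nu)(\pi-\epsilon'),\qquad\inf_\theta\mathcal R(h-\theta)\ge\nu+(1-2\nu)(\pi/2-\epsilon').$$
Choose $s$ small, and then $\delta$ and $\zeta$ small. None of these choices depends on $N$. ∎

## Appendix D. Proof of Lemma 3

**Claim (affine Sylvester–Gallai).** If finitely many distinct lines in the plane are neither all parallel nor all concurrent, then some point lies on exactly two of them.

*Proof.* Suppose that every crossing lies on at least three lines. Choose a generic linear height function, and let $v$ be the highest crossing. Three lines through $v$ have upward rays containing no further crossing. Let $\ell$ carry the middle ray. Any other line parallel to $\ell$ would cross one of the two outer rays, so there is no such line.

Some line misses $v$. It meets one of the two outer lines at a point off $\ell$. So we can choose a crossing $w$ off $\ell$ at minimal distance from $\ell$. Three lines through $w$ meet $\ell$ at points $A,B,C$, in this order. A third line through $B$ meets the side $wA$ or the side $wC$ of the triangle $wAC$ in its interior. This gives a crossing off $\ell$ that is closer to $\ell$ than $w$, a contradiction. ∎

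Let $f$ be constant on the cells of an arrangement of distinct hyperplanes $\{\ell_j=0\}$. The other hyperplanes divide each of them into facets. The *jump* at a facet is the value of $f$ on the side $\ell_j>0$ minus its value on the other side.

Suppose that each hyperplane has the same jump $2c_j$ on all its facets. Then $f-\sum_jc_j\operatorname{sign}\ell_j$ has no jumps, so
$$f=c_0+\sum_jc_j\operatorname{sign}\ell_j,\qquad c_j\in\{0,\pm1\}\text{ for }j\ge1.\tag{7}$$

Pencil classifiers have constant jumps. In the parallel case each hyperplane has a single facet. In the other case it has two, and an even number $k-1$ of the remaining factors change sign between them. This proves the first assertion.

Conversely, assume (7) and discard the terms with $c_j=0$. If the $\ell_j$ spanned a space of dimension at least three, so would their restrictions to a generic affine plane. They would cut that plane in distinct lines that are neither all parallel nor all concurrent. Around a point on exactly two of these lines, (7) would take three different values, which is impossible.

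So the span has dimension at most two. The hyperplanes are then parallel or contain a common flat of codimension two. Since $f$ changes sign across each of them, $f=\pm\operatorname{sign}(\ell_1\cdots\ell_k)$. In the second case, $f-c_0$ is non-constant and odd under reflection through the flat, which forces $k$ to be odd. Thus $f$ is a pencil classifier.

If $f$ is not a pencil classifier, some hyperplane therefore has two adjacent facets with different jumps. Put the origin at a generic point of their common face. Choose coordinates in which this hyperplane is $\{x_1=0\}$ and the face spans $\{x_1=x_2=0\}$. Every other hyperplane through the origin has the form $x_2=tx_1$.

Rescale the axes so that only hyperplanes through the origin meet $[-1,1]^d$, and so that all these slopes satisfy $|t|<1$. Within the cube, $f$ is then a function $F(\operatorname{sign}x_1,\operatorname{sign}x_2)$ on $\{0<|x_1|<|x_2|\}$. The difference of the two jumps is $\sum_ss_1s_2F(s)$, a non-zero even integer. Replacing $x_1$ by $-x_1$ if necessary makes it at least $2$. ∎

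## Appendix E. Proof of Theorem 4 and Theorem 5

**Lemma 4.** If $\Phi$ is not of hinge type, there are $\eta_a,\eta_b\in(1/2,1)$ such that $\mathcal C_{\eta_a}$ and $\mathcal C_{\eta_b}$ have unique minimizers $a$ and $b$, with $0<a<b$.

*Proof.* For $\eta\in(1/2,1)$, the function $\mathcal C_\eta$ is coercive and has negative derivative at $0$. So its minimizers exist and are positive.

The function $\mathcal C^*(\eta)=\min\mathcal C_\eta$ is concave, hence differentiable off a countable set. At a point of differentiability, each minimizer $u$ makes $\eta'\mapsto\mathcal C_{\eta'}(u)$ the tangent line of $\mathcal C^*$. This determines $\Phi(-u)$. Since $\Phi$ is strictly decreasing on $(-\infty,0]$, the minimizer is unique.

Suppose that all these unique minimizers equal one number $a$. By continuity, $a$ minimizes both $\mathcal C_1=\Phi$ and $\mathcal C_{1/2}$. The second fact gives $\Phi(a)+\Phi(-a)\le2\Phi(0)$, so $\Phi$ is affine on $[-a,a]$. Then $\Phi$ is of hinge type, a contradiction. ∎

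Both proofs below use these values, with $\beta=\min(\eta_a,\eta_b)-1/2$.

**Proof of Theorem 4.** Let $M=(N+1)^L$. On any line, a member of $\mathcal H_{L,N}$ has at most $M$ affine pieces, because each layer splits each existing piece at most $N$ times.

*A zigzag with $M$ pieces.* Let $s=N+1/2$. Consider the function on $[0,1]$ that starts at $0$ and moves back and forth between $0$ and $1$ with successive slopes $2s,-s,s,-s,\dots$. It has $N+1$ pieces, with knots $t_1<\dots<t_N$. Its ReLU expansion contains the terms
$$2st-2s(t-t_3)_+=2st_3-2s(t_3-t)_+,$$
so $N$ units compute it. Compose it $L$ times and rescale the output. This gives $h_0(x)=Z(x_1)\in\mathcal H_{L,N}$, where $Z$ has $M$ pieces on $[0,1]$, each mapping onto $[-3a,b]$, and $Z(0)=-3a$.

*The distribution.* Call $t\in[0,1]$ an *anchor* if $Z(t)\in\{a,b\}$. Call $t\in(0,1)$ a *valley* if $Z(t)=-3a$. There are at most $2M$ anchors, and there are $\lfloor(M-1)/2\rfloor\ge M/4$ valleys. Fix $t_0$ with $Z(t_0)=-a$. For $\xi\in(0,1/4]$, draw a center $x^\circ$ and a label as follows.

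| Total mass | Center $x^\circ$ | Probability of label $+1$ |
|---|---|---|
| $1/2$ | $t_0e_1-e_2$ | $1-\eta_a$ |
| $1/2-\xi$ | $te_1+e_2$, with $t$ a uniform anchor | $\eta_{Z(t)}$ |
| $\xi$ | $te_1+e_2$, with $t$ a uniform valley | $\eta_a$ |

Set $x=x^\circ+z$, where $z$ is independent and uniform in a small ball about $0$ of radius at most $r$. The first two properties in the theorem hold.

At every center other than a valley, $h_0(x^\circ)$ is the unique minimizer of the conditional risk. Let $C_0=\mathcal C_{\eta_a}(-3a)$. Make the ball so small that adding $z$ changes $\mathcal R_\Phi(h_0)$ by at most $\xi$. If $\mathcal E_{\Phi,\mathcal H_{L,N}}(h)\le\zeta:=\xi$, then the conditional regret of $h$, integrated over the non-valley centers, is at most $\xi(C_0+2)$.

Fix $\tau>0$ with $\tau(1+8a/(b-a))<a$. Given $z$, call a non-valley center *bad* if $|h(x^\circ+z)-h_0(x^\circ)|\ge\tau$. By uniqueness and convexity, a bad center has conditional regret at least some $c_\tau>0$ depending only on $\Phi$.

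Choose $\xi$ with $4\xi(C_0+2)/c_\tau\le1/100$. Then the center $t_0e_1-e_2$ is bad with probability at most $1/100$. The number $B(z)$ of bad anchors satisfies $\mathbb E B(z)\le2M/100$.

*Counting kinks.* Fix $z$, and let $g(t)=h(te_1+e_2+z)$. This function has at most $M-1$ kinks. We attach an open interval, called a window, to each of the $M-1$ interior extrema of $Z$. A window is *intact* if none of the anchors in its closure is bad.

The window of a peak runs between the two neighboring anchors of value $a$. If it is intact, $g$ is larger at the peak than at both ends. So $g$ has a concave kink in the window.

The window of a valley $v$ runs between the two neighboring anchors of value $b$. Write $p<q<v<q'<p'$ for the points at which $Z$ equals $b,a,-3a,a,b$. If the window is intact, then $g(q)<\min(g(p),g(p'))$. So $g$ has a convex kink in the window.

Suppose moreover that $g(v)\ge-2a$. If $g$ were concave on $[p,v]$, extrapolating from $p$ and $q$ would give
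$$g(v)\le-3a+\tau\Big(1+\frac{8a}{b-a}\Big)<-2a.$$
So $g$ has a convex kink in $(p,v)$. In the same way it has another in $(v,p')$.

Peak windows are pairwise disjoint, and so are valley windows. Hence all the kinks found above are distinct. Let $S$ be the number of windows that are not intact. Let $T$ be the number of intact valley windows with $g(v)\ge-2a$. Then
$$(M-1-S)+T\le M-1,$$
so $T\le S$. Each anchor belongs to the closure of at most three windows, so $S\le3B(z)$. Thus at most $S+T\le6B(z)$ valleys have $g(v)\ge-2a$. On average over $z$, this is at most a fraction $48/100$ of the valleys.

*Thresholds.* If $\theta>-2a$, then $h-\theta$ is negative on at least half of the valley mass. If $\theta\le-2a$, then $h-\theta$ is positive on at least $99/100$ of the mass around $t_0e_1-e_2$. In either case the excess error is at least $c=(2\eta_a-1)\xi/2$. ∎

**Proof of Theorem 5.** Let $\Lambda\ge8b$ and $d=2m$. For $|v|\le b$, let $P_v$ make the pairs $(x_i,x_{m+i})\in\{\pm1\}^2$ independent, with uniform marginals and correlation $s=4v/\Lambda$.

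Draw $v=a,b,-b$ with probabilities $\frac{1-\xi}2,\frac{1-\xi}2,\xi$. Given $v$, draw $x\sim P_v$. Independently of $x$, draw the label $+1$ with probability $\eta_a,\eta_b,\eta_a$ respectively. Then $\eta(x)\ge1/2+\beta$ everywhere.

On the cube, $x_ix_{m+i}=\big|\frac{x_i+x_{m+i}}2\big|-\big|\frac{x_i-x_{m+i}}2\big|$. So $h_0=\frac\Lambda{4m}\sum_ix_ix_{m+i}$ belongs to $\mathcal H^\Lambda$. Under $P_v$ it is bounded by $\Lambda/4$ and converges in probability to $v$ as $m\to\infty$.

Take $m$ large and $\zeta=\xi^2$. Comparison with $h_0$ shows that any $h$ with $\mathcal E_{\Phi,\mathcal H^\Lambda}(h)\le\zeta$ satisfies
$$\frac{1-\xi}2\sum_{v\in\{a,b\}}\big(\mathbb E_v\,\mathcal C_{\eta_v}(h)-\mathcal C_{\eta_v}(v)\big)+\xi\,\mathbb E_{-b}\,\mathcal C_{\eta_a}(h)\le\xi\,\mathcal C_{\eta_a}(-b)+2\xi^2.\tag{8}$$

We next show that $G(v)=\mathbb E_vh$ is nearly affine. On $[-2,2]$, the function $t_+$ agrees with a continuous, piecewise affine, periodic function. It is therefore the sum of an absolutely convergent Fourier series.

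Each exponential $e^{iw\cdot x}$ factors as $F_1(x_1,\dots,x_m)F_2(x_{m+1},\dots,x_{2m})$ with $|F_1|=|F_2|=1$. In terms of Walsh coefficients, its mean under $P_v$ is $\sum_Is^{|I|}\widehat F_1(I)\widehat F_2(I)$. By Cauchy–Schwarz, the coefficients of this polynomial in $s$ have absolute sum at most $1$.

So $G$ is a polynomial in $s$ whose coefficients have absolute sum $O(\Lambda)$. Since $|s|\le1/2$ and $s=4v/\Lambda$, it follows that $|G''(v)|=O(1/\Lambda)$ on $[-b,b]$.

Let $\xi\to0$ and $\Lambda\to\infty$. All limits below are uniform over $m$ and over $h$ satisfying (8). Jensen's inequality, (8) and the uniqueness in Lemma 4 give $G(a)\to a$ and $G(b)\to b$. Therefore $G(-b)\to-b$.

Let $T$ be a supporting line of $\mathcal C_{\eta_a}$ at $-b$. By (8),
$$\mathbb E_{-b}\big[\mathcal C_{\eta_a}(h)-T(h)\big]\le T(-b)-T(G(-b))+2\xi\to0.$$
The function $\mathcal C_{\eta_a}-T$ is non-negative, and it is non-decreasing on $[-b,\infty)$. It is positive at $0$. Indeed, otherwise $\Phi$ would be affine on $[-b,b]$, and $\mathcal C_{\eta_a}$ could not have its minimum at $a<b$.

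Hence $P_{-b}(h\ge0)\to0$. Fix $\xi$ and $\Lambda_0$ so that this probability is at most $1/2$ for all $\Lambda\ge\Lambda_0$, and take $c=\xi/2$. ∎

## Appendix F. Proof of Theorem 1

*Part 1.* A constant classifier is matched by taking $|\theta|$ large. For a hinge-type loss, we apply Theorem 2. When $L\ge2$, its hypothesis follows from (2). When $L=1$, Lemma 3 shows that $f$ is the bounded limit of $c_0+\sum_jc_j\operatorname{clip}(t\ell_j)\in\mathcal H_{1,2k}$.

*Part 2.* There are three cases.

Suppose that $f$ is not polyhedral and that $\Gamma(t)<1/2$ for some $t>0$. Apply (1) to the noiseless labels $y=f(x)$, with an arbitrary marginal and any $h$ of estimation error at most $t$. Since $h-\theta\in\mathcal H_{L,N}$, the hypothesis of Lemma 1 holds. This is a contradiction, so $\Gamma(t)\ge1/2$.

Suppose that $f$ is polyhedral and non-constant, and that $\Phi$ is not of hinge type. Choose interior points of two cells on which $f=1$ and $f=-1$. Take an invertible affine map that sends $e_2$ and $-e_2$ to these points and contracts the other coordinate directions strongly. For small $r$, it carries the two parts of the distribution in Theorem 4 into the two cells. Then $f$ is the Bayes classifier of the image distribution, and $\Gamma(t)\ge c$ for all $t>0$.

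Finally, suppose that $L=1$ and that $f$ is polyhedral but not a pencil classifier. Use the coordinates of Lemma 3 and the distribution in part 1 of Theorem 3. Contract the $x_1$-axis of this distribution until $|x_1|<|x_2|$ has probability at least $1-\epsilon$. The conclusion of Theorem 3 is unaffected.

The four quadrants have equal mass, and $F$ agrees with $\chi$ on at least three of them. So $\mathcal R(f)\le1/4+\nu+\epsilon$. The hypothesis $h=0$ has estimation error at most $\epsilon$, and its zero-one error is $1/2$ at every threshold. Hence $\Gamma(\epsilon)\ge1/4-\nu-\epsilon$. Since $\Gamma$ is non-decreasing, letting $\nu,\epsilon\to0$ gives $\Gamma(t)\ge1/4$ for all $t>0$. ∎

## Appendix G. Proof of Theorem 6

*(2) implies (1).* Let $m=\min_{\|x'-x\|_p\le\gamma}yh(x')$. For $\theta$ uniform on $[-a,a]$, the hypothesis $h-\theta$ incurs an adversarial error at $(x,y)$ with probability $q(m)$. By (3),
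$$\widetilde{\mathcal R}_\Phi(h)\ge\Phi(a)+2\kappa a\,\mathbb E_\theta\mathcal R_\gamma(h-\theta).$$

For $g\in\mathcal H_{1,n}$, the function $a\operatorname{clip}(kg)$ belongs to $\mathcal H_{L,n}$. Its supremum-based loss is at most $\Phi(a)+2\kappa a$. At any point where $g$ makes no adversarial error, this loss equals $\Phi(a)$ for all large $k$. Therefore
$$\inf_{\mathcal H_{L,n}}\widetilde{\mathcal R}_\Phi\le\Phi(a)+2\kappa a\,\mathcal R_\gamma(g).$$
Subtract, and take the infimum over $g$.

*(1) implies (2).* Suppose that (2) fails, and fix $N\ge3$. Theorem 4 or part 2 of Theorem 3 provides $\mathcal D\in\mathcal P$, constants $\zeta,c>0$, and $g\in\mathcal H_{1,4}$ with $\mathcal D(g=0)=0$. For these, every $h\in\mathcal H_{L,N}$ of estimation error at most $\zeta$ has $\inf_\theta\mathcal R(h-\theta)\ge\mathcal R(g)+c$.

Fix $h_1\in\mathcal H_{L,N}$ of estimation error at most $\zeta/4$. By continuity and bounded convergence, for a small enough perturbation radius $\gamma'$,
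$$\widetilde{\mathcal R}_\Phi(h_1)\le\inf_{\mathcal H_{L,N}}\mathcal R_\Phi+\zeta/2,\qquad\mathcal R_{\gamma'}(g)\le\mathcal R(g)+c/2.$$

Adversarial risks dominate standard risks. So any $h$ of adversarial surrogate estimation error at most $\zeta/2$ has standard estimation error at most $\zeta$. It follows that
$$\inf_\theta\mathcal R_{\gamma'}(h-\theta)\ge\mathcal R_{\gamma'}(g)+c/2.$$
Dilating the distribution by $\gamma/\gamma'$ gives the same conclusion at radius $\gamma$. Hence $\Gamma(t)\ge c/2$ for all $t>0$, and (1) fails. ∎
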